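# Geographic Caching with Discs of Any Size: A Near-Linear Approximation Scheme for Uniform Users and Conditional Hardness for Arbitrary Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a cellular network in which every base station has a cache, all users request equal-size files according to one known popularity law, and a request is a hit if some covering base station stores the file. To our knowledge, the best published polynomial-time guarantee for maximizing the hit probability tends to $1-1/e$ in dense networks, and it makes no use of geometry.

We show that, for uniformly distributed users and every fixed $\varepsilon>0$, a $(1-\varepsilon)$-optimal placement can be computed in near-linear time. The coverage regions may be discs of arbitrary radii, and there is no restriction on network density, cache capacities or popularity. The result extends to other fat regions and to doubling user distributions. A randomized version needs communication only between overlapping caches, for a number of rounds logarithmic in the ratio of the largest to the smallest radius.

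We then show that some assumption on the users is necessary. If users are arbitrary weighted points, there is no polynomial-time approximation scheme unless NP has subexponential-time algorithms. This holds for caches of capacity one, discs of nearly equal radii and Zipf popularity with any fixed rational exponent in $(0,1)$.

## 1 Introduction

Storing popular files at base stations relieves the backhaul of a cellular network. When cells overlap, a user can draw on several caches, so neighbouring base stations gain by storing different files. Choosing these files is a hard combinatorial problem.

Avrachenkov, Goseling and Serbetci [3] studied it for caches at arbitrary positions in the plane and uniformly distributed users. They sought a low-complexity method that reaches the global optimum while only overlapping caches communicate. Their best response algorithm reaches a Nash equilibrium, which need not be optimal. Their stochastic annealing algorithm reaches the optimum in the limit, with no bound on the time required.

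Our goal is to find out when the geometry of the plane allows a fast algorithm to get arbitrarily close to the optimum. In real networks, cell sizes differ by orders of magnitude and users concentrate in hotspots. We show that the first feature is no obstacle to an approximation scheme, while the second is one if it is left unrestricted.

With $N$ caches, $J$ files and a ratio $\Delta$ between the largest and smallest cell diameter, our contributions are the following:

- For uniform users, arbitrary discs and fixed $\varepsilon$, we compute a $(1-\varepsilon)$-optimal placement in time $O(J+N\,\mathrm{polylog}(NJ))$ (Corollary 1).
- We obtain the same guarantee for plump regions, such as fat convex sets, and doubling user distributions. For arbitrary regions and users, we compete with the optimum of a network whose cells are slightly shrunk. In both cases the time is $O(J+N\,\mathrm{polylog}(NJ\Delta))$ (Theorem 1).
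- Given a shared random seed, we achieve these guarantees in expectation in $O(\log 2\Delta)$ rounds of communication between overlapping caches (Theorem 2).
- For arbitrary weighted users, we rule out a polynomial-time approximation scheme (PTAS) unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. The instances have unit capacities, nearly equal discs and Zipf popularity with exponent below one (Theorem 3).

The constants, including the exponents of the logarithms, grow very quickly as $\varepsilon\to0$. The results are about complexity, and we do not claim that the algorithm is practical as it stands.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 develops the approximation scheme, Section 5 proves the hardness result, and Section 6 concludes. Two geometric proofs are given in the appendices.

## 2 Related Work

Shanmugam et al. [19] model coverage by a bipartite graph and prove that optimal placement is NP-hard. Using pipage rounding [2], they obtain the ratio $1-(1-1/d)^d$ when each user sees at most $d$ caches. Błaszczyszyn and Giovanidis [6] optimize over independent random placements, and Serbetci and Goseling [18] do so for networks with several tiers.

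The Gibbs sampler of Chattopadhyay et al. [10], like the annealing in [3], is optimal asymptotically. The same holds for the policy of Neglia et al. [17], under two modelling approximations. Skachkov and Dorn [20] recently showed that the Metropolis process is an approximation scheme for induced subgraph problems on minor-free graphs. The overlap graphs considered here contain arbitrarily large cliques.

In computational geometry, Chaplick et al. [9] give a PTAS for covering the largest number of points with a given number of discs. Bhore et al. [5] study this problem for further shapes. There one selects a single family of discs, whereas caching selects one family per file and the families compete for capacity. Theorem 3 shows that this competition changes the complexity.

Our algorithm uses the shifting technique of Hochbaum and Maass [16] and Baker [4], in the multi-scale form of Erlebach et al. [14] and Chan [7]. Rounding values into classes is familiar from knapsack problems [11], and comparison with shrunk objects appears in [1]. In the packing problems of [7, 14], only a bounded number of large selected objects meet any square. Here every cache is used, and a square can inherit an arbitrary set of files from larger cells. We control this set by splitting the library into bands that can be optimized independently, each with the full capacity.

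Our reduction uses a radix-sort layout in the spirit of the queue layouts of subdivisions of Dujmović and Wood [13]. Hardness proofs with nearly identical objects appear in [8], for other shapes and problems. The new ingredient is a way of letting many wires cross in a network of discs, by making them operate at very different file ranks.

## 3 Model and Problem Definition

Cache $m\in\{1,\dots,N\}$ has capacity $K_m\ge1$ and covers a compact region $A_m\subset\mathbb R^2$ of diameter $d_m>0$. Let $\Delta=\max_m d_m/\min_m d_m$. The library has $J$ files of equal size, requested with probabilities $a_1\ge\dots\ge a_J>0$. The Zipf law with exponent $\gamma$ has $a_j\propto j^{-\gamma}$.

Let $\mu$ be a Borel measure that is finite on bounded sets. The user's location is drawn from $\mu$ restricted to $\bigcup_mA_m$, independently of the request. The model of [3] is the case in which $\mu$ is area.

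A placement $\mathbf B$ sets $b_j^{(m)}=1$ if cache $m$ stores file $j$, and $b_j^{(m)}=0$ otherwise. Up to the factor $\mu(\bigcup_m A_m)$, its hit probability is
$$h(\mathbf B)=\sum_{j=1}^J a_j\,\mu\Big(\bigcup_{m:\,b_j^{(m)}=1}A_m\Big).$$

**Problem 1.** Maximize $h(\mathbf B)$ subject to $\sum_j b_j^{(m)}\le K_m$ for all $m$.

We write $\mathrm{OPT}$ for the optimal value. A placement of value at least $(1-\varepsilon)\mathrm{OPT}$ has a miss probability within an additive $\varepsilon$ of the minimum.

Exact optimization is NP-hard even for uniform users and equal discs. Take $K_m=1$ and three equally popular files. Then $\mathrm{OPT}=\frac13\sum_m\mu(A_m)$ if and only if the overlap graph is 3-colourable, and deciding this is NP-complete [12].

We need three definitions, in which $B(x,r)$ denotes a closed disc.

- The region $A_m$ is **$\alpha$-plump** if $A_m\cap B(x,r)$ contains a disc of radius $\alpha r$ whenever $x\in A_m$ and $0<r\le d_m$. A convex region containing a disc of radius $\alpha d_m$ is $\alpha$-plump, as one sees by scaling it about $x$. In particular, discs are $\frac12$-plump.
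- The measure $\mu$ is **$D$-doubling** if $\mu(B(x,2r))\le D\mu(B(x,r))$ for all $x\in\mathbb R^2$ and $r>0$. Area is doubling, and so is every density bounded between two positive constants.
- The **$\delta$-core** of $A_m$ is $\{x: B(x,\delta d_m)\subseteq A_m\}$. We write $\mathrm{OPT}_\delta$ for the optimum when every region is replaced by its $\delta$-core.

In Section 4, one step is an arithmetic operation, finding the diameter or bounding box of a region, testing whether a square lies in a region, or evaluating $\mu$ on a square. Cache contents are reported as unions of intervals of file indices.

## 4 Hierarchical Formulation

In this section we reduce Problem 1 to a dynamic program on a forest. Fix $0<\varepsilon\le1/11$, put $q=\lceil1/\varepsilon\rceil$, and let $L>q$ be an integer specified in Lemma 2.

### 4.1 Local optima in two-tier networks

We first show that local improvement fails when cell sizes differ, even if many caches may move together. Take uniform users, $K_m=1$ and $(a_1,a_2)=(\frac23,\frac13)$. A disc of area $1$ contains a large number $n$ of disjoint equal discs of total area $\frac35$.

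If the large cache stores file 2 and the small caches store file 1, the value is $\frac{11}{15}$. The opposite choice gives $\frac{13}{15}$. Any improvement on the first placement must switch the large cache. If $k$ small caches switch with it, the value becomes $\frac23+\frac{k}{5n}$, which is an improvement only if $k>n/3$.

A large cache must therefore anticipate the combined response of the caches beneath it. Our algorithm computes this response from the bottom up.

### 4.2 Structure of the coverage regions

Given a grid of half-open squares, let $\hat A$ denote the union of the squares contained in a set $A$. The following estimate is proved in Appendix A.

**Lemma 1.** *Let $\mu$ be $D$-doubling. There is $L_0=L_0(\varepsilon,\alpha,D)$ such that, for every grid of side $g$ and every finite family of $\alpha$-plump regions with diameters at least $L_0g$,*
$$\mu\Big(\bigcup A\Big)\le(1+\varepsilon)\,\mu\Big(\bigcup\hat A\Big).$$

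Choose $\rho\in\{0,\dots,q-1\}$ and $\xi\in\{0,\dots,L-2\}$ independently and uniformly. For $i\in\mathbb Z$, grid $i$ has side $g_i=L^{\rho+qi}$, and its lines in both directions lie at the coordinates
$$g_i\Big(\mathbb Z+\frac{\xi}{L-1}\Big).$$
Since $L^q\equiv1\pmod{L-1}$, grid $i$ refines grid $i+1$. The **tiles** of level $i$ are the squares of grid $i$. The **blocks** of level $i$ are the squares of grid $i+1$.

We keep cache $m$ at level $i$ if $Lg_i\le d_m<g_{i+1}/L$ and $A_m$ lies in one block of level $i$. Its region is then replaced by $\hat A_m$, the union of the level-$i$ tiles inside it. All other caches are discarded. We call the result the **tiled network** and denote its optimum by $\widehat{\mathrm{OPT}}$.

**Lemma 2.**

*(a) If the regions are $\alpha$-plump, $\mu$ is $D$-doubling and $L\ge L_0$, then $\mathbb E\,\widehat{\mathrm{OPT}}\ge(1-5\varepsilon)\mathrm{OPT}$.*

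*(b) For arbitrary regions and arbitrary $\mu$, if $L\ge2/\delta$, then $\mathbb E\,\widehat{\mathrm{OPT}}\ge(1-4\varepsilon)\mathrm{OPT}_\delta$.*

*Proof.* The size condition fails at every level only if $\lfloor\log_Ld_m\rfloor$ is congruent to $\rho$ or $\rho-1$ modulo $q$. Suppose it holds at level $i$. Each side of the bounding box of $A_m$ is then shorter than $g_{i+1}/(L-1)$. So in each direction, at most one value of $\xi$ makes a line of grid $i+1$ meet the box.

Each cache is thus discarded with probability at most $2/q+2/(L-1)\le4\varepsilon$. A pair (location, file) served by an optimal placement is still served if one fixed cache serving it is kept. Discarding caches therefore loses at most a fraction $4\varepsilon$ in expectation.

In case (b), a tile has diameter at most $\sqrt2d_m/L\le\delta d_m$. Hence $\hat A_m$ contains the $\delta$-core, which proves the claim.

In case (a), it remains to show that every set $S$ of kept caches satisfies
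$$\mu\Big(\bigcup_{m\in S}A_m\Big)\le(1+\varepsilon)\,\mu\Big(\bigcup_{m\in S}\hat A_m\Big).\tag{1}$$
For a block $Q$ of level $i$, let $U_Q$ and $\hat U_Q$ be the unions of $A_m$ and of $\hat A_m$ over the level-$i$ caches of $S$ in $Q$. Call $Q$ *exposed* if it is not contained in $\hat A_m$ for any $m\in S$ of higher level. Every such $\hat A_m$ is a union of level-$i$ blocks, so an exposed block is disjoint from all of them. It follows that the sets $\hat U_Q$, for exposed $Q$, are pairwise disjoint.

The sets $U_Q$, for exposed $Q$, cover $\bigcup_{m\in S}A_m$. Indeed, among the caches of $S$ covering a given point, one of highest level lies in an exposed block. Applying Lemma 1 in each exposed block and summing gives (1). ∎

We drop caches with empty $\hat A_m$. Caches with the same level and the same $\hat A_m$ are merged into a **type** $\tau$, whose capacity $K_\tau$ is the sum of their capacities. We identify a type with its region. Merging does not change the optimum, because the files of a type can be dealt out to its members. A block has $L^{2q}$ tiles, so it has at most
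$$t=2^{L^{2q}}$$
types of its own level.

A **cluster** $u$ is a connected component of the intersection graph of the types of one level. It lies in one block and has at most $t$ types. Let $X_u$ be the union of its types. Distinct clusters of the same level are disjoint.

We say that $v$ is **above** $u$ if $v$ has higher level and $X_u\cap X_v\ne\emptyset$. In that case the block of $u$ lies within one tile of $X_v$. Therefore
$$X_u\subseteq X_v,\quad\text{and every type of $v$ contains $X_u$ or is disjoint from it.}\tag{2}$$
The clusters above $u$ thus form a chain, and we call the lowest of them the parent of $u$. This defines a forest. Diameters at different levels differ by a factor of at least $2$, so a path from a root contains at most $H=1+\lfloor\log_2\Delta\rfloor$ clusters.

Given a placement, let $Z_u$ be the set of files stored by types that contain $X_u$ and belong to clusters above $u$. The placement is **tidy** if no type of any cluster $u$ stores a file of $Z_u$.

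**Lemma 3.** *Every placement in the tiled network can be made tidy without changing its value. In a tidy placement, the set $S_j$ of types storing file $j$ satisfies*
$$\sum_{\tau\in S_j}\mu(\tau)\le t\,\mu\Big(\bigcup_{\tau\in S_j}\tau\Big).\tag{3}$$

*Proof.* Delete all offending copies. Among the copies of $j$ that cover a given point, those of highest level are not deleted, so the value is unchanged. By (2), in a tidy placement all types of $S_j$ containing a given point belong to one cluster. There are at most $t$ of them, and integration gives (3). ∎

### 4.3 Structure of the library

The set $Z_u$ is too large to serve as the state of a dynamic program. We now use (3) to reduce to libraries with a bounded number of distinct popularities.

First, delete the files with $a_j<\varepsilon a_1/J$. They contribute at most $\varepsilon a_1\mu(\bigcup_m\hat A_m)$ in total. This is at most $\varepsilon\,\widehat{\mathrm{OPT}}$, since file 1 can be stored everywhere.

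Second, round each remaining popularity down to a number $\hat a_j=a_1(1+\varepsilon)^{-c}$ with $c$ an integer. We call $c$ the **class** of file $j$. There are $O(\log 2J)$ classes for fixed $\varepsilon$, and the rounding loses at most a fraction $\varepsilon$.

Third, put $R=1+t/\varepsilon$ and $w=\lceil\log_{1+\varepsilon}R\rceil$. Choose $\rho'\in\{0,\dots,q-1\}$ uniformly and independently of $\rho$ and $\xi$, and delete the classes with $\lfloor c/w\rfloor\equiv\rho'\pmod q$. Each file is deleted with probability $1/q$, so the expected loss is at most a fraction $\varepsilon$.

The maximal intervals of undeleted class indices are called **bands**, and we order them by decreasing popularity. A band has at most $qw$ classes. A file lying $k$ bands after file $j$ has rounded popularity at most $\hat a_jR^{-k}$. Until the end of Section 4.4, values refer to the rounded popularities.

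**Lemma 4.** *For each band $b$, take a tidy placement of value $h_b$ that uses only files of that band and may use the full capacities. Let every type $\tau$ keep the $K_\tau$ most popular of all the files proposed to it. The resulting placement has value at least $(1-\varepsilon)\sum_bh_b$.*

*Proof.* If all proposals were kept, the value would be $\sum_bh_b$. Let $F_{\tau,b}$ be the set of files that band $b$ proposes to $\tau$. Since $|F_{\tau,b}|\le K_\tau$, at most $\sum_{b'<b}|F_{\tau,b'}|$ of them are rejected. Each rejection costs at most $\bar a_b\mu(\tau)$, where $\bar a_b$ is the largest rounded popularity in band $b$.

For a file $j$ of band $b'$ we have $\sum_{b>b'}\bar a_b\le\hat a_j/(R-1)=\varepsilon\hat a_j/t$. By (3), the total loss is therefore at most
$$\sum_\tau\mu(\tau)\sum_{b'}\sum_{j\in F_{\tau,b'}}\sum_{b>b'}\bar a_b\;\le\;\frac\varepsilon t\sum_j\hat a_j\sum_{\tau\in S_j}\mu(\tau)\;\le\;\varepsilon\sum_bh_b.\qquad∎$$

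### 4.4 Placement within a band

Fix a band. Let its nonempty class $c$ consist of $n_c$ files of rounded popularity $p_c$.

A **plan** specifies an integer $y_u(c,P)\ge0$ for every cluster $u$, class $c$ and nonempty set $P$ of types of $u$. It is the number of class-$c$ files that $u$ stores at exactly the types in $P$. For a tile $z\subseteq X_u$, let $y_u[c,z]$ be the sum of $y_u(c,P)$ over the sets $P$ in which some type contains $z$.

Put $s_u(c)=0$ at the roots. If $v$ is a child of $u$ lying in tile $z$, put $s_v(c)=s_u(c)+y_u[c,z]$. The plan is **feasible** if, for every cluster $u$,
$$\sum_c\sum_{P\ni\tau}y_u(c,P)\le K_\tau\quad\text{for all types $\tau$ of $u$},\tag{4}$$
$$s_u(c)+\sum_Py_u(c,P)\le n_c\quad\text{for all classes $c$}.\tag{5}$$
Its value is
$$\sum_u\sum_{z\subseteq X_u}\mu(z)\sum_cp_c\,y_u[c,z].\tag{6}$$

**Lemma 5.** *Every tidy placement of the band gives a feasible plan of the same value, and conversely.*

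*Proof.* Take a tidy placement, and let $v$ be a child of $u$ in tile $z$. By (2) and tidiness, $Z_v$ is the disjoint union of $Z_u$ and the set of files that $u$ supplies on $z$. By induction, $s_u(c)$ is the number of class-$c$ files in $Z_u$. This gives (5), and (4) is the capacity constraint. Each served pair (location, file) is served by exactly one cluster, so the value is (6).

Conversely, realize a feasible plan from the roots down. By (5), cluster $u$ has enough files outside $Z_u$ to give distinct files to all its sets $P$. The resulting placement is tidy and has the given plan. ∎

We search for a plan on a coarse grid of values. Let $e_c=\lceil\varepsilon n_c/H\rceil$. A **state** is a vector $\sigma$ in which each $\sigma(c)$ is a multiple of $e_c$ in $[0,n_c]$. Let $\mathrm{up}(\cdot)$ round each coordinate $c$ up to a multiple of $e_c$, and let
$$\mathcal G=\{0\}\cup\{\lceil(1+\varepsilon)^k\rceil:k=0,1,\dots\}.$$
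From the leaves up, compute for every state $\sigma$
$$W_u(\sigma)=\max_y\sum_{z\subseteq X_u}\Big(\mu(z)\sum_cp_c\,y[c,z]+\sum_{\substack{v\text{ child of }u\\ X_v\subseteq z}}W_v\big(\mathrm{up}(\sigma+y[\cdot,z])\big)\Big).\tag{7}$$
The maximum is over the $y$ with entries in $\mathcal G$ that satisfy (4), and (5) with $\sigma$ in place of $s_u$. We set $W_v=-\infty$ at vectors that are not states.

**Lemma 6.** *Starting from state $0$ at the roots and following the maximizers in (7) gives a feasible plan. Its value is at least $1-2\varepsilon$ times the optimum of the band.*

*Proof.* States are only rounded up, so the state reached at $u$ is at least $s_u$ in every coordinate. The plan is therefore feasible. Its value is the sum of $W_u(0)$ over the roots.

For the lower bound, take an optimal tidy placement. In each class, remove the $\lfloor\varepsilon n_c\rfloor$ files that contribute least. This loses at most a fraction $\varepsilon$, and the resulting plan satisfies (5) with slack $\lfloor\varepsilon n_c\rfloor$.

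Next, round every entry of this plan down to $\mathcal G$. The value (6) is linear with nonnegative coefficients, so it falls by a factor of at most $1+\varepsilon$. The left sides of (4) and (5) do not increase.

If recursion (7) follows this plan, then the state at $u$ exceeds $s_u(c)$ by at most $H(e_c-1)$ in coordinate $c$. This integer is smaller than $\varepsilon n_c$, so the slack absorbs it. The plan is thus one of those over which (7) maximizes. ∎

### 4.5 Complexity analysis

We can now prove the first main result. The exponent $C$ and the implied constants depend only on $(\varepsilon,\alpha,D)$ in case (a), and only on $(\varepsilon,\delta)$ in case (b).

**Theorem 1.** *For every fixed $\varepsilon\in(0,1)$, a deterministic algorithm with running time $O(J+N\log^C(2NJ\Delta))$ finds a placement of value at least*

*(a) $(1-\varepsilon)\mathrm{OPT}$, if the regions are $\alpha$-plump and $\mu$ is $D$-doubling;*

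*(b) $(1-\varepsilon)\mathrm{OPT}_\delta$, for arbitrary regions, arbitrary $\mu$ and any fixed $\delta>0$.*

*Proof.* Given the seed $(\rho,\xi,\rho')$, build the forest, solve every band by (7), and combine the bands by Lemma 4. The band optima sum to at least the optimum of the reduced library, since a placement restricts to a placement of each band.

The fractions lost are at most $5\varepsilon$ in Lemma 2, $3\varepsilon$ in reducing the library, $2\varepsilon$ in Lemma 6 and $\varepsilon$ in Lemma 4. Restoring the true regions and popularities can only increase the value. The expected value is therefore at least $1-11\varepsilon$ times the benchmark.

There are only $q^2(L-1)$ seeds. We try them all and keep one that maximizes $\sum_bh_b$, which (7) provides. Replacing $\varepsilon$ by $\varepsilon/11$ gives the guarantee.

The forest is built by sorting the caches by block and looking up at most $H$ enclosing blocks for each. There are $O(\log2J)$ bands. For each band and cluster there are at most $(H/\varepsilon+1)^{qw}$ states and $O(\log2J)^{qw2^t}$ choices of $y$. Once the children's tables have been added up tile by tile, each choice is evaluated in constant time.

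To name the files, cluster $u$ lists the class-$c$ files outside $Z_u$ in increasing order. It then cuts off one consecutive stretch of this list for each set $P$. This creates at most $2^t$ new interval endpoints per class. Within a band, each $Z_u$ and the content of each type are therefore unions of $O(H)$ intervals. Combining the bands and dealing files to individual caches takes polylogarithmic time per cache. ∎

**Corollary 1.** *For uniform users and discs of arbitrary radii, a $(1-\varepsilon)$-optimal placement can be found in time $O(J+N\log^C(2NJ))$. The constants depend only on $\varepsilon$.*

*Proof.* Let $V$ be the largest area of a disc, so that $\mathrm{OPT}\ge a_1V\ge V/J$. Discs of area below $\varepsilon V/(2NJ)$ contribute at most $\varepsilon\,\mathrm{OPT}/2$ in total. After they are removed, $\Delta^2\le2NJ/\varepsilon$. Apply Theorem 1(a) with $\varepsilon/2$. ∎

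The algorithm also respects the communication constraint of [3].

**Theorem 2.** *Suppose that each cache knows its own region and capacity, $\mu$ on its region, the popularity law, the constants of Theorem 1, the bound $\Delta$ and a shared random seed $(\rho,\xi,\rho')$. Then the guarantees of Theorem 1 can be achieved in expectation in $O(\log2\Delta)$ rounds. Only caches with intersecting regions communicate, and each message contains $O(\log^C(2J\Delta))$ numbers.*

*Proof.* Each kept cache sends its identifier, level, tiled region and capacity to its neighbours. The members of a type are mutual neighbours, so they learn $K_\tau$ and agree on a representative. The representatives of a cluster form a connected graph on at most $t$ vertices, so they can share data in $t$ rounds.

Every type that contains $X_u$ meets every cache of $u$. Cluster $u$ can therefore identify a type of its parent that contains $X_u$, and attach itself to the representative of that type.

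In an upward pass, each cluster sends its tables $W_u$ to this representative, which adds up the tables it receives tile by tile. In a downward pass, each child receives, for each band, its state and its set $Z_v$ in interval form. Both passes take $O(tH)$ rounds. Each representative then applies Lemma 4 and deals the files to the members of its type. The expected value was bounded in the proof of Theorem 1. ∎

## 5 Hardness for Arbitrary User Distributions

In this section we show that Theorem 1(a) needs an assumption on $\mu$, and that $\delta$ cannot be set to zero in Theorem 1(b). Both statements are conditional on $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, where $\mathrm{SUBEXP}=\bigcap_{\beta>0}\mathrm{DTIME}(2^{n^\beta})$.

The idea is as follows. Under a Zipf law with $\gamma<1$, a user who is supplied with about $n$ popular files hardly notices $o(n)$ further caches. A wire made of $n$ discs can therefore be crossed by wires made of far fewer discs. We first arrange a formula so that few different wire sizes are needed.

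### 5.1 Layouts with few pages

For a formula $\varphi$ with two literals per clause, let $|\varphi|$ be the number of clauses. Let $\mathrm{unsat}(\varphi)$ be the least number of clauses violated by an assignment. By [15], there is $\kappa>0$ such that, given $\varphi$ and an integer $k_0$, it is NP-hard to distinguish
$$\mathrm{unsat}(\varphi)\le k_0\qquad\text{from}\qquad\mathrm{unsat}(\varphi)\ge k_0+\kappa|\varphi|.\tag{8}$$
Adding the clause $x\vee\neg x$ for each variable at most triples $|\varphi|$. We may thus assume that every literal occurs.

A **link** is an occurrence of a literal in a clause. A **layout** of a formula with $M$ links numbers them from $1$ to $M$ in two ways:

- In the left numbering $i_e$, the links of each literal are consecutive, and the two literals of each variable are adjacent.
- In the right numbering $k_e$, the two links of each clause are consecutive.

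A **page** is a set of links on which the two numberings induce the same order.

**Lemma 7.** *Fix an integer $s\ge1$. In polynomial time, $\varphi$ can be transformed into a formula $\varphi'$ with $M=(4s+2)|\varphi|$ links, in which every literal occurs and $\mathrm{unsat}(\varphi')=\mathrm{unsat}(\varphi)$. The transformation also gives a layout of $\varphi'$ and a partition of its links into $O(s|\varphi|^{1/s})$ pages.*

*Proof.* For each link $o$ of $\varphi$, let $x_{o,0}$ denote its literal. For $r=1,\dots,s$, add a variable $x_{o,r}$ and the clause $C_{o,r}=(\neg x_{o,r}\vee x_{o,r-1})$. Replace each original clause, with links $o$ and $o'$, by $x_{o,s}\vee x_{o',s}$.

Setting $x_{o,r}=x_{o,0}$ shows that $\mathrm{unsat}$ does not increase. Conversely, if an assignment violates a clause of $\varphi$, then it violates one of the $2s+1$ clauses that replace it. So $\mathrm{unsat}$ does not decrease.

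Label the links of $\varphi$ by $0,\dots,2|\varphi|-1$, clause by clause, and write the labels with $s$ digits in base $\lceil(2|\varphi|)^{1/s}\rceil$. Let $\prec_0$ order these links by variable and then by literal. Obtain $\prec_r$ from $\prec_{r-1}$ by a stable sort on the $r$-th least significant digit. Then $\prec_s$ is the order of the labels.

On the left, first list the links of the original variables in the order $\prec_0$. Then, for $r=1,\dots,s$, list the variables $x_{o,r}$ in the order $\prec_r$, each with its two links. On the right, for $r=1,\dots,s$, list the clauses $C_{o,r}$ in the order $\prec_r$, each with its two links. Then list the links of the final clauses in the order $\prec_s$.

For each $r$, the occurrences of $\neg x_{o,r}$ in $C_{o,r}$ form a page. By stability, so do the occurrences of $x_{o,r-1}$ in $C_{o,r}$ for which $o$ has a given $r$-th digit. The links of the final clauses form one more page. ∎

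### 5.2 The network

Fix a rational $\gamma\in(0,1)$. Since normalization does not affect ratios, we take $a_j=j^{-\gamma}$. For $\theta\in\{a_1,a_2\}$, define
$$G(\theta)=\int_0^\infty(a_2x^{-\gamma}-\theta)_+\,dx,\qquad \Gamma=G(a_2)-G(a_1)=\frac{\gamma}{1-\gamma}\Big(2^{-\gamma}-\frac12\Big)>0.$$
Number the nonempty pages of $\varphi'$ by $1,2,\dots$, and let $b(e)$ be the page of link $e$. Put $n_e=M^{2b(e)}$ and $J=\max_en_e$.

All caches have capacity one. There is a **control** cache for each literal and another for each link. The left control of link $e$ is that of its literal, and its right control is its own. The two controls of a variable form a **pair**, and so do the controls of the two links of a clause. The degree of a pair is the number of links with a control in it, so the degrees sum to $2M$. Each link $e$ also has a left and a right **bundle** of $n_e$ caches each.

The measure $\mu$ consists of the following weighted users.

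| User | Weight | Covered by |
|---|---|---|
| A *private* user for each bundle cache of $e$ | $1/n_e$ | Exactly that cache and the control of $e$ on the same side |
| A user for each pair | $(\Gamma/a_2)\times$ degree | Exactly the two controls of the pair |
| A *central* user $z_e$ for each link $e$ | $w_e=a_2n_e^{\gamma-1}$ | Both bundles of $e$, and otherwise only left-bundle caches of earlier pages |

The next lemma is proved in Appendix B.

**Lemma 8.** *For every fixed $\eta>0$, this coverage pattern can be realized by points and discs with radii in $[1-\eta,1+\eta]$. The realization has rational coordinates and can be computed in time polynomial in $MJ$.*

### 5.3 Structure of optimal placements

A control is **on** if it stores file 1. A link is **dark** if neither of its controls is on. The value of a link is the contribution to $h$ of its private users and its central user. The terms $o(1)$ below tend to zero as $M\to\infty$, uniformly over links and placements.

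**Lemma 9.** *Let $\theta=a_1$ if link $e$ is dark, and $\theta=a_2$ otherwise. The value of $e$ is at most $2(a_1+a_2)+G(\theta)+o(1)$. If both its controls store files from $\{1,2\}$, its bundles can be filled so that its value is at least $2(a_1+a_2)+G(\theta)-o(1)$, whatever the other caches store.*

*Proof.* Write $n=n_e\ge M^2$. Since the integrand defining $G$ is decreasing,
$$\sum_j\Big(w_ea_j-\frac\theta n\Big)_+=\frac1n\sum_j\big(a_2(j/n)^{-\gamma}-\theta\big)_+=G(\theta)+O(n^{\gamma-1}).\tag{9}$$
We will also use that any $k$ distinct files have total popularity at most $k^{1-\gamma}/(1-\gamma)$.

For the upper bound, each of the $2n$ private users contributes at most $(a_1+a_2)/n$. For each distinct file $j$ in the two bundles, select one cache that stores it. Its control stores a file of popularity at most $a_1+a_2-\theta$. Its private user therefore contributes at most $(a_1+a_2-\theta+a_j)/n$, while file $j$ contributes $w_ea_j$ at $z_e$.

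Apart from the files that other links supply to $z_e$, the value of $e$ is thus at most
$$2(a_1+a_2)+\sum_{j\text{ in the bundles}}\Big(w_ea_j-\frac\theta n+\frac{a_j}n\Big)\le2(a_1+a_2)+G(\theta)+O(n^{\gamma-1}+n^{-\gamma}).$$
At most $M\cdot M^{2(b(e)-1)}=n/M$ other caches cover $z_e$. They add at most $w_e(n/M)^{1-\gamma}/(1-\gamma)=O(M^{\gamma-1})$.

For the lower bound, choose a side whose control is on, or either side if $e$ is dark. The control on this side stores a file of popularity $a_1+a_2-\theta$. Store each file $j\ge3$ with $w_ea_j>\theta/n$ in a separate cache of this bundle. All these files have $j<n$, so there is room.

Every other bundle cache of $e$ stores the file of $\{1,2\}$ that its control lacks. By (9), the value is at least $2(a_1+a_2)+G(\theta)-O(n^{\gamma-1})$, since omitting the terms $j=1,2$ costs at most $2w_e$. ∎

Put
$$h_0=M\big(2(a_1+a_2)+G(a_2)\big)+2M\,\frac{\Gamma}{a_2}(a_1+a_2).$$

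**Lemma 10.** $\mathrm{OPT}=h_0-\Gamma\,\mathrm{unsat}(\varphi')+o(M)$.

*Proof.* Take an optimal assignment. Let the controls of true literals store file 1 and those of false literals store file 2. In each clause choose one link, with a true literal if possible. Its right control stores file 2, and the right control of the other link stores file 1.

Every pair user now receives files 1 and 2. There is one dark link for each violated clause, and no other dark link. Lemma 9 gives the lower bound.

Conversely, take any placement. Call a pair *bad* if both its controls are on. The user of a bad pair receives only file 1, so it falls short of its maximum by $\Gamma$ times the degree of the pair. By Lemma 9, the value is at most $h_0-\Gamma E+o(M)$, where $E$ is the number of links that are dark or have a control in a bad pair.

Set a variable to true exactly when its positive control is on. We claim that each violated clause has a link counted by $E$. This is clear if the pair of the clause is bad. Otherwise, one of its links has a right control that is not on. If that link is not dark, the control of its literal is on although the literal is false. The literal is then negative and the positive control is on too, so the pair of the variable is bad.

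Hence $E\ge\mathrm{unsat}(\varphi')$, which gives the upper bound. ∎

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$ and any $\eta>0$. Consider Problem 1 with capacities $K_m=1$, Zipf popularity with exponent $\gamma$, discs with radii in $[1-\eta,1+\eta]$, and finitely many weighted users. If this problem has a PTAS, then $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

*Proof.* Fix $s$. Given an instance of (8), apply Lemma 7 and build the network. There are $O(s|\varphi|^{1/s})$ pages, so the network, including its library, can be written down in time
$$\exp\big(O(|\varphi|^{1/s}\log|\varphi|)\big).\tag{10}$$
Rounding weights and popularities to rationals with relative error $1/M$ changes all values by only $O(1)$.

By Lemma 10, the two cases of (8) give
$$\mathrm{OPT}\ge h_0-\Gamma k_0-o(M)\qquad\text{and}\qquad\mathrm{OPT}\le h_0-\Gamma k_0-\Gamma\kappa|\varphi|+o(M).$$
Since $M=(4s+2)|\varphi|$ and $h_0=O(M)$, there is a constant $\varepsilon=\varepsilon(\gamma,s)>0$ with $\varepsilon h_0\le\Gamma\kappa|\varphi|/2$. For large $|\varphi|$, the value of a $(1-\varepsilon)$-optimal placement therefore distinguishes the two cases.

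A PTAS would thus decide (8) within time (10), for every fixed $s$. Each language in NP reduces to (8) with $|\varphi|\le n^c$, where $n$ is the input length and $c$ depends on the language. Taking $s>c/\beta$ puts that language in $\mathrm{DTIME}(2^{n^\beta})$, for every $\beta>0$. ∎

## 6 Discussion and Conclusion

We have shown that, with uniform users and circular cells, the caching problem of [3] can be solved to any fixed accuracy in near-linear time. Neither the density of the network nor the range of cell sizes has to be bounded, and a randomized version needs communication only between overlapping caches. With arbitrary weighted users, no PTAS exists unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, even for nearly equal discs.

Inequality (3) explains the difference. When users are evenly spread, a popular file needs only boundedly many copies over any point, so it takes little of value from much less popular files. In the hard instances, file 1 can occupy a whole bundle in order to reach users on the rims of its discs, and it then displaces a large part of the library. Theorem 1(b) shows that this effect depends on users close to cell boundaries.

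Several questions remain open. Theorem 3 does not cover exactly equal radii or exponents $\gamma\ge1$, and we do not know whether its assumption can be weakened to $\mathrm P\ne\mathrm{NP}$. The constants in Theorem 1 are iterated exponentials in $1/\varepsilon$, and reducing them is the main step towards a practical version. We have also not treated files of unequal size.

## Appendix A: Proof of Lemma 1

We use a standard porosity argument. Let $\hat U=\bigcup\hat A$ and $E=(\bigcup A)\setminus\hat U$, and assume that $E\ne\emptyset$. Take $r$ with $6g/\alpha\le r\le L_0g$, and define the shell
$$T(r)=\{y\in\hat U:\ \alpha r/2\le\mathrm{dist}(y,E)\le r\}.$$

Each $x\in E$ lies in some region $A$. By plumpness, there is a disc $B(y_x,\alpha r)\subseteq A\cap B(x,r)$. Grid squares have diameter $\sqrt2g\le\alpha r/4$, so $B(y_x,3\alpha r/4)\subseteq\hat U$. Consequently
$$B(y_x,\alpha r/4)\subseteq T(r)\cap B(x,r).$$
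Since $B(x,2r)\subseteq B(y_x,3r)$, doubling gives $\mu(B(x,2r))\le D'\mu(B(y_x,\alpha r/4))$, where $D'=D^{\lceil\log_2(12/\alpha)\rceil}$.

Take a maximal set of points of $E$ with pairwise distances greater than $2r$. Their discs of radius $r$ are disjoint, and their discs of radius $2r$ cover $E$. Summing over these points gives $\mu(E)\le D'\mu(T(r))$.

Now let $k=\lceil D'/\varepsilon\rceil$ and $L_0=6(4/\alpha)^k$. The radii $r=L_0g(\alpha/4)^i$, for $0\le i<k$, all lie in the allowed range. Their shells are disjoint subsets of $\hat U$. Hence $k\mu(E)\le D'\mu(\hat U)$, and so $\mu(E)\le\varepsilon\mu(\hat U)$. ∎

## Appendix B: Proof of Lemma 8

**Coordinates.** Let $\lambda>0$ be small. Users lie in five columns $c=0,\dots,4$. A user in column $c$ with *height* $v$ and *offset* $X$ is placed at $(2c+\lambda^2X/2,\ \lambda v)$.

Discs form four families $c=0,\dots,3$. A disc of family $c$ with height $u$, *left reach* $l$ and *right reach* $r$ has the horizontal diameter
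$$\text{from }(2c-\lambda^2l/2,\ \lambda u)\quad\text{to}\quad(2c+2+\lambda^2r/2,\ \lambda u).$$
Let $x_L$ and $x_R$ be the first coordinates of these endpoints. A point $(x,y)$ lies in the disc if and only if $(x-x_L)(x-x_R)+(y-\lambda u)^2\le0$. For a user in column $c$ or $c+1$, this expression equals $\lambda^2\Phi+\lambda^4(X+l)(X-r)/4$, where
$$\Phi=\begin{cases}(v-u)^2-X-l&\text{in column }c,\\ (v-u)^2+X-r&\text{in column }c+1.\end{cases}$$

All parameters below are rationals with numerators and denominators bounded by a polynomial in $MJ$. Whenever the sign of $\Phi$ matters, we will have $|\Phi|\ge(8J)^{-2}$. We can therefore take $1/\lambda$ to be an integer, polynomial in $MJ$, such that in all these cases the user is covered exactly when $\Phi<0$. We can also ensure that no disc covers a user in any other column, and that every radius $1+\lambda^2(l+r)/4$ lies in $[1-\eta,1+\eta]$.

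The families $0,1,2,3$ are the left controls, left bundles, right bundles and right controls. Pair users lie in columns $0$ and $4$, private users in columns $1$ and $3$, and central users in column $2$. Put $\Lambda=12M^3$.

**Private users.** For $\nu=1,\dots,n_e$, the $\nu$-th left cache of $e$ has height $i_e+\nu/(4n_e)$, and the $\nu$-th right cache has height $2\Lambda k_e+\nu/(4n_e)$. Each private user has offset $0$ and the height of its cache.

Left-bundle discs get left reach $(8J)^{-2}$, and right-bundle discs get right reach $(8J)^{-2}$. Private users in one column differ in height by at least $1/(4J)$. Each bundle disc therefore covers its own private user and no other.

If the links of a literal have left numbers $i,\dots,i'$, its control has height $(i+i')/2$ and right reach $(i'-i+1)^2/4$. The right control of $e$ has height $2\Lambda k_e$ and left reach $1/4$. Each control then covers exactly the private users prescribed for it.

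**Pair users.** The remaining reach of every control is $0$. On each side, the heights of controls are at least $1$ apart, and the two controls of a pair have consecutive heights $u<u'$. Their user gets height $(u+u')/2$ and offset $\pm\big((u'-u)^2/4+\tfrac12\big)$, with the plus sign in column $0$ and the minus sign in column $4$. Then $\Phi=-\frac12$ for the two controls of the pair, and $\Phi\ge\frac12$ for all other controls on that side.

**Central users.** Let $e_1,e_2,\dots$ be the links of page $b$ in increasing order. Define
$$Y_{e_1}=-3M^2b,\qquad Y_{e_{p+1}}=Y_{e_p}+\big(i_{e_p}+\tfrac12\big)\big(k_{e_{p+1}}-k_{e_p}\big).$$
On page $b$ we have $-3M^2b\le Y_e\le-3M^2b+M^2$. Since there are at most $M$ pages, all $Y_e$ lie in $[-3M^3,0]$. The user $z_e$ gets height $\Lambda k_e$ and offset $X_e=2\Lambda Y_e-\Lambda^2k_e^2$.

Consider a left-bundle disc of $e$, with height $u\in(i_e,i_e+\frac14]$. For each link $f$, put $\psi(f)=Y_f-uk_f$. We claim that
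$$\psi(f)\ge\psi(e)+\tfrac14\qquad\text{for all }f\ne e\text{ with }b(f)\le b(e).\tag{11}$$
Along the page of $e$, the increments of $\psi$ are $(i_{e_p}+\frac12-u)(k_{e_{p+1}}-k_{e_p})$. Both numberings increase along a page. The increments are therefore at most $-\frac12$ until $e$ is reached, and at least $\frac14$ afterwards. If $f$ is on an earlier page, then $Y_f-Y_e\ge2M^2$ and $u(k_f-k_e)\le M^2$. This proves (11).

Give the disc the right reach $r=u^2+2\Lambda(\psi(e)+\frac18)$. For the user $z_f$ we obtain
$$\Phi=(\Lambda k_f-u)^2+X_f-r=2\Lambda\big(\psi(f)-\psi(e)-\tfrac18\big).$$
The disc thus covers $z_e$. By (11), any other central user that it covers belongs to a later page, as required.

Finally, consider a right-bundle disc of $e$, with height $u\in(2\Lambda k_e,2\Lambda k_e+\frac14]$. Give it the left reach $l=u^2/2+\Lambda^2$. For the user $z_f$ we obtain
$$\Phi=(\Lambda k_f-u)^2-X_f-l=2(\Lambda k_f-u/2)^2-2\Lambda Y_f-\Lambda^2,$$
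where $0\le-2\Lambda Y_f\le\Lambda^2/2$. If $f=e$, then $\Phi\le\frac1{32}-\Lambda^2/2<-1$. If $f\ne e$, then $\Phi\ge2(\Lambda-\frac18)^2-\Lambda^2>1$. The disc therefore covers $z_e$ and no other central user. ∎
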